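\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\newcommand{\R}{\mathbb{R}}
\newcommand{\LFT}{{\tt LFT}}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\range}{range}
\DeclareMathOperator{\dist}{dist}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Consistent Conjectures from Strategy-Proofness:\\
Classification \& Rigidity for Games with Generic Hessians}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Using a linear fractional transformation that acts on Jacobians, a classification is given of strategy-proof rules for continuous games whose costs are known up to private linear terms. The rules considered are deterministic, use no transfers, are onto, and are strategy-proof with a quadratic margin. For strongly convex costs the margin is equivalent to continuity. For quadratic costs with generic Hessians of any signature, in dimension at least two, every such rule that depends on three or more players is shown to be linear and to solve the equations of a consistent conjectural variations equilibrium (CCVE). The remaining rules are two-player medians in a common eigenbasis. For $C^2$ games with at least three players and Hessians that are generic at one point, such a rule can leave each player in control of its own action only if it is a CCVE with affine conjectures. For generic strictly convex two-player quadratic games, the stable CCVE is the only continuous strategy-proof rule that is always within a factor of two of a suitably weighted social optimum.
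\end{abstract}

\section{Introduction}
Agents that share an environment often act on a model of how the others will react to them. When every agent optimizes against its model and every model is correct, play is at a \emph{consistent conjectural variations equilibrium} (CCVE). The concept has long faced two objections. First, the reactions are postulated, so it is unclear why rational agents should behave this way. Second, definite predictions are usually obtained by restricting the functional form of the conjectures.

Several lines of work bear on these objections. \citet{bresnahan} and \citet{robson} study uniqueness in scalar duopolies within polynomial and analytic classes, while more permissive definitions admit a continuum of outcomes \citep{laitner,km}. Consistent conjectures have been interpreted as dominant strategies among reaction functions \citep{km}, as a response to uncertainty \citep{turnbull,menezes}, and as the result of evolution \citep{dixon}; see \citet{figuieres} for a survey. Conjectural variations also emerge from price experimentation \citep{light} and in human-machine experiments \citep{chasnov}. For two-player quadratic games of any dimension, \citet{calderone} identify affine CCVE with invariant subspaces of a matrix built from the two Hessians. They show that the subspace of the largest eigenvalues is stable under a linear fractional transformation (LFT) of the conjectures.

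These works exhibit particular processes that lead to conjectural equilibria. We ask whether \emph{any} process can lead elsewhere, if it is to work without the players knowing each other's targets. Let the linear term of each cost be private, and let the players interact through an arbitrary deterministic protocol without transfers. Suppose they follow strategies that are mutual best responses whatever the private terms are. No player then gains by imitating another type, so the map from private terms to joint actions is a \emph{strategy-proof rule}. The problem is to find all such rules.

Social choice theory treats neighboring problems. On the line, the answer is the generalized medians \citep{moulin}. In higher dimensions, private diagonal Hessians give coordinatewise medians and private general Hessians give dictatorship \citep{border,zhou}. When all players share one known norm, there are characterizations in the Euclidean plane under anonymity \citep{kim,peters}, within the class of coordinatewise medians \citep{gershkov}, and under group strategy-proofness \citep{tang}. In a game, each player has its own Hessian, which may be indefinite. We know of no earlier classification for this case.

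\textbf{Contributions.} We consider onto rules that are strategy-proof with a quadratic margin. For strongly convex costs these are exactly the continuous, onto, strategy-proof rules. We do not assume linearity, differentiability, anonymity or translation invariance. Our main result, Theorem~\ref{thm:main}, lists all such rules for generic quadratic games in dimension at least two. A rule that depends on three or more players is linear and solves the CCVE equations, and every other rule is a two-player median rule. Thus both consistency and affinity follow from incentives. For arbitrary $C^2$ costs, Theorem~\ref{thm:local} shows that a residual set of outcomes can only be reached as solutions of the CCVE equations of the quadratic approximation. Theorem~\ref{thm:smooth} treats $C^2$ games with three or more players and generic Hessians at one point, and finds all rules that leave each player in control of its own action. Finally, for generic strictly convex two-player quadratic games, we characterize the stable equilibrium of \citet{calderone} by incentives and efficiency, with no reference to dynamics.

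\section{Preliminaries}
There are $N\ge2$ players. Player $i$ has action $x_i\in\R^{d_i}$ with $d_i\ge1$, and the joint action is $x\in\R^d$ with $d=\sum_i d_i$. Its cost is
\[
f_i(x;\theta_i)=h_i(x)-\theta_i^\top x,
\]
where $h_i\in C^2(\R^d,\R)$ is known and the \emph{type} $\theta_i\in\R^d$ is private. We write $\nabla h(x)=(\nabla h_i(x))_{i=1}^N$, and $\perp$ always refers to the standard inner product.

An affine conjecture for player $i$ has a slope $L_i$, with \emph{graph} $V_i=\{v\in\R^d\mid v_{-i}=L_iv_i\}$.

\begin{definition}\label{def:ccve}
A point $x$ and slopes $L_1,\dots,L_N$ form a \emph{CCVE with affine conjectures} if the following hold for each $i$. The cost $f_i$ is strongly convex on $x+V_i$ and is minimized there at $x$. Moreover, $\nabla f_j(z;\theta_j)\perp V_j$ for all $z\in x+V_i$ and all $j\ne i$.
\end{definition}

The last condition says that the reactions which player $i$ anticipates satisfy the optimality conditions of the other players.

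\begin{definition}\label{def:rule}
A \emph{rule} is a map $\phi:(\R^d)^N\to\R^d$. The \emph{menu} of player $i$ is $O_i(\theta_{-i})=\phi(\R^d,\theta_{-i})$. The rule is \emph{strategy-proof with margin $\mu\ge0$} if
\begin{equation}\label{eq:sp}
f_i(z;\theta_i)\ge f_i(\phi(\theta);\theta_i)+\tfrac{\mu}{2}|z-\phi(\theta)|^2\qquad\forall\ i,\ \theta,\ z\in O_i(\theta_{-i}).
\end{equation}
The case $\mu=0$ is ordinary strategy-proofness. The rule is \emph{admissible} if it is onto and \eqref{eq:sp} holds for some $\mu>0$. It is \emph{sovereign} if $x\mapsto x_i$ maps every menu of every player $i$ onto $\R^{d_i}$.
\end{definition}

The margin plays the role of the second order condition in Definition~\ref{def:ccve}. Sovereignty says that each player can secure any value of its own action by some report. Results that do not mention sovereignty or the $d_i$ hold for all $N\ge2$ and $d\ge2$.

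\subsection{Quadratic Games \& Consistent Splittings}
A \emph{quadratic game} has $h_i(x)=\frac12x^\top M_ix$ with $M_i$ symmetric. We write $M=(M_i)_{i=1}^N$ and $Mx=(M_ix)_{i=1}^N$.

\begin{definition}
A \emph{consistent splitting} for $M$ is a decomposition $\R^d=V_1\oplus\dots\oplus V_N$, with zero summands allowed, such that $M_i$ is positive definite on $V_i$ and
\begin{equation}\label{eq:consistent}
v^\top M_iw=0\qquad\forall\ v\in V_i,\ w\in V_j,\ j\ne i.
\end{equation}
\end{definition}

The other conditions force the sum to be direct: if $\sum_iw_i=0$ with $w_i\in V_i$, then $w_i^\top M_iw_i=0$. Hence the slopes of the CCVE of a quadratic game correspond exactly to the consistent splittings into graphs. For $N=2$, \eqref{eq:consistent} is then the pair of coupled Riccati equations of \citet{calderone}. A general splitting solves the same equations, with player $i$ controlling $\dim V_i$ directions.

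Let the columns of $K_i$ be a basis of $V_i$, and put $G_i=K_i(K_i^\top M_iK_i)^{-1}K_i^\top$, with $G_i=0$ if $V_i=0$. Then $G_i\succeq0$ has range $V_i$, and $G_iM_i$ is the projection onto $V_i$ along the other summands. In particular $\sum_iG_iM_i=I$. The \emph{splitting rule} is
\[
\psi_V(\theta)=\textstyle\sum_iG_i\theta_i .
\]
Its value is the unique $x$ such that $M_ix-\theta_i\perp V_i$ for all $i$. It is onto because $\psi_V(Mx)=x$. The menu of player $i$ is $\psi_V(\theta)+V_i$, so $\psi_V$ is admissible.

\begin{remark}\label{rem:exist}
If all $M_i\succ0$, consistent splittings exist with any prescribed dimensions summing to $d$. Maximize $|\det[K_1\ \cdots\ K_N]|$ subject to $K_i^\top M_iK_i=I$. Replacing $K_i$ by $K_i+tK_jZ$ preserves the determinant and changes $\det(K_i^\top M_iK_i)$ by $2t\operatorname{tr}(K_i^\top M_iK_jZ)+O(t^2)$. After renormalizing, maximality forces \eqref{eq:consistent}. For one-dimensional summands, these equations and the determinant argument are known in source separation \citep{yeredor,scheibler}.
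\end{remark}

\subsection{Menus \& Fibers}
The following lemma combines the option set method \citep{barbera,bordes} with the convexity argument of \citet{rochet}.

\begin{lemma}\label{lem:menu}
Let $\phi$ satisfy \eqref{eq:sp} with $\mu>0$. Fix $i$ and $\theta_{-i}$, and let $O=O_i(\theta_{-i})$.
\begin{enumerate}
\item[a.] The map $\phi(\cdot,\theta_{-i})$ is $1/\mu$-Lipschitz and is the gradient of a convex function.
\item[b.] The menu $O$ is closed and convex, and $h_i$ is $\mu$-strongly convex on $O$.
\item[c.] We have $\phi(\theta)=x$ if and only if $x\in O$ and $(\nabla h_i(x)-\theta_i)^\top(z-x)\ge0$ for all $z\in O$.
\end{enumerate}
Conversely, if all $h_i$ are strongly convex, every continuous strategy-proof rule has a positive margin.
\end{lemma}

\begin{proof}
Write $\gamma=\phi(\cdot,\theta_{-i})$. Adding two instances of \eqref{eq:sp} gives $(\eta-\eta')^\top(\gamma(\eta)-\gamma(\eta'))\ge\mu|\gamma(\eta)-\gamma(\eta')|^2$, hence the Lipschitz bound. The function $u(\eta)=\max_{z\in O}(\eta^\top z-h_i(z))$ is finite and convex, and $\gamma$ is a continuous selection of its subdifferential. Thus $u$ is differentiable and $\nabla u=\gamma$.

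The range $O$ of $\nabla u$ lies between the domain of the conjugate $u^*$ and its relative interior \citep[Theorems 23.4 and 23.5]{rockafellar}. So $\bar O$ is convex and its relative interior lies in $O$. By \eqref{eq:sp}, at each point of $O$ the function $h_i-\frac\mu2|\cdot|^2$ is touched by an affine minorant on $\bar O$. It is therefore convex on the relative interior of $\bar O$, and by continuity on $\bar O$. Hence $\gamma(\eta)$ is the unique minimizer of $f_i(\cdot\,;\eta)$ on $\bar O$, and is characterized by the variational inequality in c. Taking $\eta=\nabla h_i(x)$ with $x\in\bar O$ shows that $O=\bar O$.

For the converse, the proof that $\bar O$ is convex used only continuity and strategy-proofness. A strongly convex function grows quadratically away from its minimizer over a convex set, which gives the margin.
\end{proof}

We describe the profiles that lead to an outcome $x$ by the cost gradients $g_i=\nabla h_i(x)-\theta_i$. The \emph{fiber} of $\phi$ at $x$ is
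\[
\Phi_x=\{g\in(\R^d)^N\mid\phi(\nabla h(x)-g)=x\}.
\]
For an admissible rule, Lemma~\ref{lem:menu} gives three properties.
\begin{enumerate}
\item[(F1)] The set $\{(x,g)\mid g\in\Phi_x\}$ is closed.
\item[(F2)] For fixed $g_{-i}$, the set $\{g_i\mid g\in\Phi_x\}$ is empty or a closed convex cone. Hence $\Phi_x$ is preserved when each $g_i$ is multiplied by its own factor $s_i\ge0$. Since $\phi$ is onto, $0\in\Phi_x$.
\item[(F3)] If $g\in\Phi_x$, then the menu $O_i(\nabla h_{-i}(x)-g_{-i})$ lies in $\{z\mid g_i^\top(z-x)\ge0\}$.
\end{enumerate}

\subsection{Examples}\label{sec:examples}
\subsubsection{Two-player median rules}
Suppose $M_i$ and $M_j$ are invertible and are diagonal, as quadratic forms, in a common basis $a_1,\dots,a_d$. Let $e_1,\dots,e_d$ be the dual basis and write $x^k=e_k^\top x$. For $l\in\{i,j\}$, write $M_la_k=m_{lk}e_k$ and $b_l=M_l^{-1}\theta_l$. Up to a constant, $f_l=\frac12\sum_km_{lk}(x^k-b_l^k)^2$. A \emph{median rule} is given by
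\begin{equation}\label{eq:median}
\phi^k(\theta)=\begin{cases}\med(b_i^k,b_j^k,p_k)&\text{if }b_i^k\ge b_j^k,\\ \med(b_i^k,b_j^k,q_k)&\text{if }b_i^k\le b_j^k,\end{cases}
\end{equation}
with constants $p_k,q_k\in[-\infty,\infty]$. We require $(p_k,q_k)=(\infty,-\infty)$ if $m_{jk}<0$, and $(p_k,q_k)=(-\infty,\infty)$ if $m_{ik}<0$. In particular $m_{ik}$ and $m_{jk}$ cannot both be negative.

The number $\phi^k$ is the point of $[\min(b_j^k,q_k),\max(b_j^k,p_k)]$ nearest to $b_i^k$. It is also the point of $[\min(b_i^k,p_k),\max(b_i^k,q_k)]$ nearest to $b_j^k$. A player's interval is a single point whenever its cost is concave in that coordinate. So median rules are admissible.

\subsubsection{Identical Hessians}
If $M_i=I$ for all $i$ and $N\ge3$ is odd, the coordinatewise median of $\theta_1,\dots,\theta_N$ is admissible, nonlinear, and depends on every player. Some genericity is therefore needed in Theorem~\ref{thm:main}.

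\section{LFT Dynamics of the Jacobian}
An admissible rule $\psi$ for a quadratic game is \emph{equivariant} if $\psi(\theta+Mz)=\psi(\theta)+z$ for all $\theta$ and $z$. Equivalently, all its fibers equal a single set $\Phi(\psi)$. We study these rules first, with no genericity assumption.

By Rademacher's theorem, $\psi$ is differentiable almost everywhere. At a point $\theta$ of differentiability, let $x=\psi(\theta)$, $g=Mx-\theta$ and $J_i=D_{\theta_i}\psi(\theta)$. Then
\begin{equation}\label{eq:J}
J_i=J_i^\top\succeq0,\qquad J_iM_iJ_i\succeq\mu J_i^2,\qquad J_ig_i=0,\qquad\textstyle\sum_iJ_iM_i=I.
\end{equation}
The first relation follows from Lemma~\ref{lem:menu}a. The second follows from Lemma~\ref{lem:menu}b, since the range of $J_i$ is parallel to the affine hull of the menu. The third follows from (F2), and the fourth from equivariance.

For any tuple $J$ satisfying \eqref{eq:J}, we can write $J_j=KCK^\top$, where $K$ has full column rank, $C\succ0$ and $A=K^\top M_jK\succ0$. The nonzero eigenvalues of $J_jM_j$ are those of $CA$, which are positive. So $S=I+(\tau-1)J_jM_j$ is invertible for $\tau\ge1$. Define $J^+=\LFT_{j,\tau}(J)$ by
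\[
J_j^+=\tau S^{-1}J_j,\qquad J_i^+=S^{-1}J_i\quad(i\ne j).
\]

\begin{lemma}\label{lem:lft}
Let $\psi$ be differentiable at $\theta$ with Jacobian $J$. Let $\theta^+$ be the profile with the same outcome in which $g_j$ is divided by $\tau\ge1$. Then $\psi$ is differentiable at $\theta^+$ with Jacobian $\LFT_{j,\tau}(J)$.
\end{lemma}

\begin{proof}
For $s>0$, let $R_s$ replace $\theta_j$ by $s\theta_j+(1-s)M_j\psi(\theta)$. This multiplies $g_j$ by $s$, so $\psi\circ R_s=\psi$ by (F2). Hence $R_s$ is a homeomorphism with inverse $R_{1/s}$.

The map $R_{1/\tau}$ is differentiable at $\theta$. Its derivative is block triangular with diagonal blocks $I$ and $S^\top/\tau$, so it is invertible. Therefore $R_\tau$ is differentiable at $\theta^+=R_{1/\tau}(\theta)$, and so is $\psi=\psi\circ R_\tau$. At $\theta^+$ the chain rule gives
\[
d\psi=\textstyle\sum_{i\ne j}J_i\,d\theta_i+J_j\big(\tau\,d\theta_j+(1-\tau)M_j\,d\psi\big).
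\]
Solving for $d\psi$ gives the formula.
\end{proof}

Thus shrinking one player's gradient leaves the outcome fixed and moves the Jacobian. Doing so for each player in turn drives the Jacobian to that of a splitting rule.

\begin{theorem}\label{thm:equiv}
Let $\psi$ be an equivariant admissible rule for a quadratic game. For every $\theta$ there is a consistent splitting $V$ with $\psi(\theta)=\psi_V(\theta)$.
\end{theorem}

\begin{proof}
First let $\psi$ be differentiable at $\theta$, with $x$ and $g$ as above. Let $\mathcal J$ be the closure of the set of Jacobians at those profiles $(M_ix-s_ig_i)_i$, with all $s_i>0$, where $\psi$ is differentiable. Every element of $\mathcal J$ satisfies \eqref{eq:J} with the same $g$. By Lemma~\ref{lem:lft} and continuity, $\LFT_{j,\tau}$ maps $\mathcal J$ into itself.

Fix $J\in\mathcal J$ and put $G=KA^{-1}K^\top$. As $\tau\to\infty$,
\begin{align*}
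S^{-1}&=I-K\big((\tau-1)^{-1}C^{-1}+A\big)^{-1}K^\top M_j\ \to\ I-GM_j,\\
\tau S^{-1}J_j&=\tau K\big(I+(\tau-1)CA\big)^{-1}CK^\top\ \to\ G.
\end{align*}
So $\mathcal J$ contains the tuple $J'=\Lambda_j(J)$ given by $J_j'=G$ and $J_i'=(I-GM_j)J_i$ for $i\ne j$. If $J_j=0$, this holds with $G=0$.

Call player $l$ \emph{settled} in $J$ if $J_lM_lJ_l=J_l$ and $J_lM_lJ_i=0$ for all $i\ne l$. Since $GM_jG=G$, player $j$ is settled in $J'$. Suppose that $l\ne j$ is settled in $J$, and put $P=J_lM_l$. Since $G$ and $J_j$ have the same range, $PG=0$. Hence $PJ_i'=PJ_i$ for every $i$. Also $J_l'$ is symmetric, because $J'\in\mathcal J$. So $J_l'=J_l(I-M_jG)$ has its range inside $\range J_l$, where $P$ acts as the identity. This gives $J_l'=PJ_l'=PJ_l=J_l$, and $l$ remains settled in $J'$.

After applying $\Lambda_1,\dots,\Lambda_N$, we obtain $J\in\mathcal J$ in which every player is settled. The spaces $V_i=\range J_i$ then satisfy \eqref{eq:consistent}. By \eqref{eq:J} they span $\R^d$, with $M_i\succeq\mu I$ on $V_i$ and $g_i\perp V_i$. Hence $V$ is a consistent splitting and $x=\psi_V(\theta)$.

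A general $\theta$ is a limit of points of differentiability. Along a subsequence, the corresponding $V_i$ have constant dimensions and converge. Condition \eqref{eq:consistent}, the bound $M_i\succeq\mu I$ on $V_i$, and $g_i\perp V_i$ all pass to the limit. The limiting sum is automatically direct and has dimension $d$.
\end{proof}

\section{Local Analysis via Tangent Rules}
A general admissible rule need not be equivariant, and neither need its blow-up at a given outcome. The next result shows that the blow-up at a typical outcome is equivariant and retains the whole fiber. It uses the generic continuity principle of \citet{fort}. Recall that a set is \emph{residual} if it contains a countable intersection of dense open sets. Residual sets are dense.

\begin{proposition}[Tangent Rules]\label{prop:tangent}
Let $\phi$ be admissible for a $C^2$ game. There is a residual set $X_0\subset\R^d$ with the following property. For $x\in X_0$, the rules
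\[
\phi_\varepsilon(\eta)=\big(\phi(\nabla h(x)+\varepsilon\eta)-x\big)/\varepsilon
\]
converge locally uniformly, along a sequence $\varepsilon\downarrow0$, to a rule $T_x\phi$. This rule is equivariant and admissible for the quadratic game $M_i=\nabla^2h_i(x)$, and $\Phi(T_x\phi)=\Phi_x$.
\end{proposition}

\begin{proof}
For fixed $g$, the function $x\mapsto\dist(g,\Phi_x)$ is finite by (F2) and lower semicontinuous by (F1). By Baire's theorem its points of continuity form a residual set. Let $X_0$ be the intersection of these sets over rational $g$. Since distance is $1$-Lipschitz in $g$,
\begin{equation}\label{eq:lsc}
x\in X_0,\quad g\in\Phi_x,\quad x_n\to x\quad\Longrightarrow\quad\dist(g,\Phi_{x_n})\to0.
\end{equation}

Fix $x\in X_0$. The $\phi_\varepsilon$ vanish at $0$ and are uniformly Lipschitz, so a subsequence converges locally uniformly to some $\psi$. The rule $\phi_\varepsilon$ has margin $\mu$ for the game
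\[
h_i^\varepsilon(z)=\varepsilon^{-2}\big(h_i(x+\varepsilon z)-h_i(x)-\varepsilon\nabla h_i(x)^\top z\big).
\]
These functions converge locally in $C^1$ to $\frac12z^\top M_iz$. Hence $\psi$ has margin $\mu$ for $M$.

By (F2), the fiber of $\phi_\varepsilon$ at $z$ is $\Phi_{x+\varepsilon z}$. If $\psi(\eta)=z$, then $z_\varepsilon=\phi_\varepsilon(\eta)\to z$ and $\nabla h^\varepsilon(z_\varepsilon)-\eta\in\Phi_{x+\varepsilon z_\varepsilon}$. So $Mz-\eta\in\Phi_x$ by (F1). Conversely, let $g\in\Phi_x$ and $z\in\R^d$. By \eqref{eq:lsc} there are $g^\varepsilon\in\Phi_{x+\varepsilon z}$ tending to $g$. Passing to the limit in $\phi_\varepsilon(\nabla h^\varepsilon(z)-g^\varepsilon)=z$ gives $\psi(Mz-g)=z$. Thus every fiber of $\psi$ equals $\Phi_x$, so $\psi$ is onto and equivariant.
\end{proof}

\begin{theorem}[Local Consistency]\label{thm:local}
Let $\phi$ be admissible for a $C^2$ game. For every $x$ in a residual subset of $\R^d$, and every $\theta$ with $\phi(\theta)=x$, there is a consistent splitting $V$ for $(\nabla^2h_i(x))_i$ such that $\nabla f_i(x;\theta_i)\perp V_i$ for all $i$.
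\end{theorem}

\begin{proof}
Let $x\in X_0$ and $g=\nabla h(x)-\theta$. Then $g\in\Phi(T_x\phi)$, so $T_x\phi(-g)=0$. Theorem~\ref{thm:equiv} gives $V$ with $\psi_V(-g)=0$, which means $g_i\perp V_i$.
\end{proof}

Some outcomes must be excluded. In \eqref{eq:median}, the coordinate $\phi^k$ can rest at a constant $p_k$ that neither player wants.

\section{Classification for Generic Quadratic Games}
We make the following assumption on the Hessians.

\begin{assumption}\label{a:generic}
We have $d\ge2$, and $M$ lies in the interior of the set of tuples with these properties.
\begin{enumerate}
\item[(G1)] Each $M_i$ is invertible, and $M_j^{-1}M_i$ has simple spectrum for $i\ne j$. For distinct $i,j,l$, there is no $a\ne0$ such that $M_ia$, $M_ja$ and $M_la$ are all parallel.
\item[(G2)] There are finitely many consistent splittings.
\item[(G3)] Let $V,V'$ be consistent splittings such that $\psi_{V'}-\psi_V$ takes values in $V_i$. If $G_j'\ne G_j$ for some $j\ne i$, then $V_l=0$ for all $l\notin\{i,j\}$.
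\end{enumerate}
\end{assumption}

Condition (G3) says that one player cannot hand directions to another while a third player holds any.

\begin{lemma}\label{lem:generic}
For $d\ge2$, Assumption~\ref{a:generic} holds on an open dense set of full Lebesgue measure.
\end{lemma}

\begin{proof}
All sets below are semialgebraic. For such sets, closures preserve dimension, projections do not increase it, and a family with $k$-dimensional fibers over a base $Y$ has dimension $\dim Y+k$ \citep{bcr}. It thus suffices to show that each condition fails on a set of dimension less than $D=Nd(d+1)/2$.

Invertibility and simple spectrum fail on proper algebraic subsets. When they hold, $M_j^{-1}M_i$ has finitely many real eigenlines $\R a$. For each one, $M_la\in\R M_ia$ imposes $d-1\ge1$ linear conditions on $M_l$. This proves the claim for (G1).

Decompositions of $\R^d$ with summands of dimensions $n_l$ form a manifold of dimension $\sum_ln_l(d-n_l)$. For a fixed decomposition, \eqref{eq:consistent} imposes $n_l(d-n_l)$ independent linear conditions on $M_l$. So the consistent pairs $(M,V)$ form a set of dimension $D$. The tuples $M$ with infinitely many $V$ therefore form a set of smaller dimension. This proves the claim for (G2).

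For (G3), let $U_l=\range(G_l'-G_l)\subset V_i$ for $l\ne i$, and let $U_i=V_i'\subset V_i$. For $l\ne i$, the symmetric matrices $G_l$ and $G_l'-G_l$ have independent ranges, so $V_l'=V_l\oplus U_l$. Counting dimensions gives $V_i=\bigoplus_lU_l$. Put $n_l=\dim V_l$ and $u_l=\dim U_l$. The decomposition of $\R^d$ into the $V_l$ with $l\ne i$ and all the $U_l$ has
\[
\textstyle\sum_{l\ne i}n_l(d-n_l)+\sum_lu_l(d-u_l)
\]
parameters. For $l\ne i$, consistency of $V$ and $V'$ makes $M_l$ block diagonal with respect to $V_l$, $U_l$ and the sum of the remaining pieces. This is $n_l(d-n_l)+u_l(d-u_l)-n_lu_l$ conditions. Likewise $M_i$ is block diagonal with respect to $U_i$, $\bigoplus_{l\ne i}U_l$ and $\bigoplus_{l\ne i}V_l$. This is $u_i(d-u_i)+(n_i-u_i)(d-n_i)$ conditions. The conditions exceed the parameters by
\[
\textstyle\sum_{l\ne i}u_l(d-n_i-n_l).
\]
Every term is nonnegative, and the term $l=j$ is positive if (G3) fails.
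\end{proof}

The count for (G2) also shows that, outside a further null set, every consistent splitting with $\dim V_i=d_i$ consists of graphs.

\begin{remark}\label{rem:pair}
Suppose (G1) holds and a consistent splitting has $\R^d=V_i\oplus V_j$. The summands are orthogonal for both $M_i$ and $M_j$, and on each summand one of the two forms is positive definite. So the forms are diagonal in a common basis adapted to the splitting. This basis consists of eigenvectors of $M_j^{-1}M_i$. By (G1) it is the same for all such splittings, up to order and scale. In particular, for $N=2$, Assumption~\ref{a:generic} only asks for invertibility and simple spectrum.
\end{remark}

\begin{theorem}[Classification]\label{thm:main}
Consider a quadratic game satisfying Assumption~\ref{a:generic}. A rule is admissible if and only if it is one of the following:
\begin{enumerate}
\item[a.] the splitting rule $\psi_V$ of a consistent splitting;
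\item[b.] a median rule \eqref{eq:median} for some pair of players.
\end{enumerate}
In particular, an admissible rule that depends on three or more types is a splitting rule.
\end{theorem}

We have already seen that these rules are admissible. For the converse we first treat equivariant rules, and then determine how tangent rules at different outcomes fit together. Assumption~\ref{a:generic} is in force for the rest of this section.

\begin{proposition}\label{prop:finite}
There are finitely many equivariant admissible rules. Each is piecewise linear with splitting rules as its pieces. Each is either a splitting rule or depends on only two players.
\end{proposition}

\begin{proof}
Suppose that $\psi_V-\psi_{V'}$ has rank one, with range $\R a$. By symmetry, $G_l-G_l'=c_laa^\top$ for each $l$. If $c_l>0$ then $a\in V_l$, and if $c_l<0$ then $a\in V_l'$. So at most one $c_l$ is positive, at most one is negative, and $a^\top M_la>0$ whenever $c_l\ne0$. Subtracting the identities $\sum_lG_lM_l=I=\sum_lG_l'M_l$ gives $\sum_lc_lM_la=0$. Hence there are exactly two nonzero coefficients, $c_i>0>c_j$, and $a$ is an eigenvector of $M_j^{-1}M_i$. The two rules agree precisely on the kernel of
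\[
\alpha(\theta)=\frac{a^\top\theta_i}{a^\top M_ia}-\frac{a^\top\theta_j}{a^\top M_ja}.
\]
Since $a\in V_i$, condition (G3) gives
\begin{equation}\label{eq:wall}
G_l=G_l'=0\qquad\forall\ l\notin\{i,j\}.
\end{equation}
Call the hyperplanes that arise in this way \emph{walls}, and the components of their complement \emph{chambers}. There are finitely many of each, and a wall determines its pair $\{i,j\}$ and its line $\R a$.

Any three distinct walls have independent functionals. Indeed, a linear relation would involve all three. If they had the same pair, it would be a relation among eigenvectors with distinct eigenvalues. Otherwise, every player that appears must appear at least twice, so the pairs form a triangle and the three lines coincide. This contradicts (G1).

Let $\psi$ be equivariant and admissible. By Theorem~\ref{thm:equiv} and (G2), it is a continuous selection from finitely many linear maps. Inside a chamber, two of these maps agree only on a subspace of codimension at least two. Removing these subspaces leaves the chamber connected, so $\psi$ equals a single $\psi_V$ on each chamber. This proves the first two claims.

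Across a facet lying in a wall $\ker\alpha$, the linear map representing $\psi$ jumps by $v\alpha$ for some $v\in\R^d$. Two adjacent facets in $\ker\alpha$ are separated by a unique wall $\ker\beta$, and exactly four chambers meet along their common boundary. Going around these chambers gives $(v-v')\alpha=(w-w')\beta$, where $v,v'$ and $w,w'$ are the jumps across the two walls. Hence $v=v'$, and the jump is constant along each wall.

If all jumps vanish, then $\psi$ is a splitting rule. Otherwise, take a wall $\ker\alpha$ with nonzero jump and pair $\{i,j\}$, and let $l\notin\{i,j\}$. By \eqref{eq:wall}, $G_l=0$ on every chamber with a facet in $\ker\alpha$. If a wall $\ker\beta$ involving $l$ had a nonzero jump, then $G_l$ would differ between two of the four chambers around a generic point of $\ker\alpha\cap\ker\beta$. This is impossible. So $G_l$ never jumps, and it vanishes on every chamber.
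\end{proof}

For an equivariant admissible rule $\psi$, let
\[
E_i(\psi)=\{e\ne0\mid e^\top\psi(\theta)\ge0\text{ whenever }\theta_i=0\}.
\]
This set records the half-spaces that player $i$ can enforce alone. Suppose that $\psi$ depends only on players in $\{i,j\}$. Lemma~\ref{lem:menu}c, applied to the menu of $j$, shows that for $e\neq 0$,
\begin{equation}\label{eq:E}
e\in E_i(\psi)\iff\text{every $g$ with $(g_i,g_j)=(0,e)$ lies in }\Phi(\psi).
\end{equation}
By Proposition~\ref{prop:finite} and Remark~\ref{rem:pair}, the notation of Section~\ref{sec:examples} applies to this pair.

\begin{lemma}\label{lem:alt}
Let $\psi$ be equivariant and admissible, and let it depend only on players in $\{i,j\}$.
\begin{enumerate}
\item[a.] For each $e\in\{\pm e_1,\dots,\pm e_d\}$, either $e\in E_i(\psi)$ or $-e\in E_j(\psi)$.
\item[b.] If $m_{jk}<0$, then both $e_k$ and $-e_k$ lie in $E_i(\psi)$.
\item[c.] If $\psi$ depends on player $i$, then $E_i(\psi)$ contains one of $\pm e_1,\dots,\pm e_d$.
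\end{enumerate}
\end{lemma}

\begin{proof}
Each piece of $\psi$ sets coordinate $k$ equal to $b_l^k$ for a player $l\in\{i,j\}$ with $m_{lk}>0$. Take $b_i=\sigma a_k$ and $b_j=0$, with $\sigma=\pm1$. If the outcome is $b_i$, then $\sigma m_{jk}e_k\in E_i(\psi)$ by \eqref{eq:E}. Otherwise the outcome is $b_j$, and $-\sigma m_{ik}e_k\in E_j(\psi)$. If $m_{jk}<0$, the first case occurs for both signs. If $m_{ik}<0$, the second does. This proves a and b. If c failed, then a would put every $\pm e_k$ in $E_j(\psi)$. Then $\psi$ would vanish whenever $\theta_j=0$, and equivariance would give $\psi=b_j$.
\end{proof}

We can now prove the classification.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\phi$ be admissible. For each equivariant admissible rule $\psi$, define the closed set
\[
A_\psi=\{x\mid\Phi(\psi)\subset\Phi_x\}.
\]
By definition,
\begin{equation}\label{eq:agree}
\psi(\theta)\in A_\psi\quad\Longrightarrow\quad\phi(\theta)=\psi(\theta).
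\end{equation}
By Propositions~\ref{prop:tangent} and~\ref{prop:finite}, these finitely many closed sets cover $X_0$, hence $\R^d$. Let $\mathcal R$ be the set of $\psi$ for which $A_\psi$ has nonempty interior. The other sets are nowhere dense, so the $A_\psi$ with $\psi\in\mathcal R$ still cover $\R^d$.

\medskip\noindent\emph{Step 1: a rule in $\mathcal R$ that depends on three or more players equals $\phi$.}
Such a rule is a splitting rule $\psi=\psi_V$, with $\Phi(\psi)=\prod_lV_l^\perp$. Let $U$ be the interior of $A_\psi$, and fix $i$. Suppose $\psi(\theta)\in U+V_i$. By changing only $\theta_i$, we can move the value of $\psi$ to a point $x\in U$. Applying (F3) at $x$ with every $g_i\in V_i^\perp$ shows that the menu $O_i(\theta_{-i})$ of $\phi$ lies in $x+V_i=\psi(\theta)+V_i$. Hence $\phi-\psi$ takes values in $V_i$ on the open set $\psi^{-1}(U+V_i)$.

For $z\in(U+V_i)\cap X_0$, this open set contains $Mz$. So $T_z\phi-\psi$ takes values in $V_i$, and the same holds for $\psi_{V'}-\psi$ whenever $\psi_{V'}$ is a piece of $T_z\phi$. At least three of the $V_l$ are nonzero, so (G3) gives $G_j'=G_j$ for all $j\ne i$. Then $G_i'M_i=G_iM_i$ as well, and $V'=V$. Thus $T_z\phi=\psi$ and $z\in A_\psi$.

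Since $A_\psi$ is closed, it contains the open set $U+V_i$. Therefore $U+V_i=U$ for every $i$, and $U=\R^d$. By \eqref{eq:agree}, $\phi=\psi$.

\medskip\noindent\emph{Step 2: otherwise, the rules in $\mathcal R$ involve at most two players in total.}
Each $\psi\in\mathcal R$ now depends on a set $I_\psi$ of one or two players. By \eqref{eq:agree}, these players can force any outcome $x\in A_\psi$ by each reporting $M_lx$. Disjoint groups cannot force different outcomes, so any two of the sets $I_\psi$ intersect.

Say that player $i$ \emph{guards $e$ at $x$} if $x\in A_\psi$ and $e\in E_i(\psi)$ for some $\psi\in\mathcal R$. Necessarily $i\in I_\psi$, since $\psi$ is onto. By \eqref{eq:E} and (F3), guarding implies
\begin{equation}\label{eq:guard}
e^\top\phi(M_ix,\theta_{-i})\ge e^\top x\qquad\forall\ \theta_{-i}.
\end{equation}
Let $\mathcal I=\bigcup_{\psi\in\mathcal R}I_\psi$. For $i\in\mathcal I$, define the convex cone
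\[
D_i=\{z\mid e^\top z\ge0\ \text{ for all }\psi\in\mathcal R\text{ and }e\in E_i(\psi)\}.
\]
By Lemma~\ref{lem:alt}c, it lies in a half-space. These cones have two further properties.
\begin{enumerate}
\item[(i)] For every $z$ there is $\psi\in\mathcal R$ such that $z\in D_l$ for all $l\in\mathcal I\setminus I_\psi$. To see this, choose $\psi$ with $nz\in A_\psi$ for infinitely many positive integers $n$. Suppose $l\notin I_\psi$ guards $e$ at $x$. Let $I_\psi$ force $nz$ while $l$ reports $M_lx$. Then \eqref{eq:guard} gives $ne^\top z\ge e^\top x$, so $e^\top z\ge0$.
\item[(ii)] If $I_\psi=\{i,j\}$ for some $\psi\in\mathcal R$, then $D_i\cap(-D_j)=\{0\}$. Indeed, by Lemma~\ref{lem:alt}a, a point $z$ of the intersection has $\pm e_k^\top z\ge0$ for all $k$.
\end{enumerate}

We claim that any two distinct players $i,j\in\mathcal I$ form one of the sets $I_\psi$. Suppose not. Then $D_i\cup D_j=\R^d$ by (i). Choose $\psi,\psi'\in\mathcal R$ with $i\in I_\psi$ and $j\in I_{\psi'}$. These sets intersect, so $I_\psi=\{i,l\}$ and $I_{\psi'}=\{j,l\}$ for a third player $l$. Lemma~\ref{lem:alt}c gives signed dual basis vectors $e\in E_i(\psi)$ and $e'\in E_j(\psi')$ for the two pairs. The half-spaces $e^\top z\ge0$ and $e'^\top z\ge0$ cover $\R^d$, so $e$ and $e'$ are parallel. For $a=M_l^{-1}e$, the vectors $M_ia$, $M_ja$ and $M_la$ are then all parallel to $e$. This contradicts (G1) and proves the claim.

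Suppose that $\mathcal I$ contains three players $i,j,l$. Then $D_i\cup D_j\cup D_l=\R^d$ by (i). By (ii), $-D_i$ meets $D_j\cup D_l$ only at $0$, so $-D_i\subset D_i$. Thus $D_i$ is a proper subspace, and so are $D_j$ and $D_l$. Three proper subspaces cannot cover $\R^d$. Hence $\mathcal I$ is contained in a pair $\{i,j\}$.

\medskip\noindent\emph{Step 3: the rule is a median rule.}
With $\sup\emptyset=-\infty$ and $\inf\emptyset=\infty$, define
\[
p_k=\sup\{x^k\mid i\text{ guards }e_k\text{ at }x\},\qquad q_k=\inf\{x^k\mid i\text{ guards }-e_k\text{ at }x\}.
\]
By Lemma~\ref{lem:alt}a, at every point either $i$ guards $e_k$ or $j$ guards $-e_k$. If $i$ guards $e_k$ at $x$ and $j$ guards $-e_k$ at $y$, then $x^k\le y^k$, by \eqref{eq:guard} at the reports $(M_ix,M_jy)$. Guarding a given vector is a closed condition on the point. These facts and their mirror images give
\begin{equation}\label{eq:thresholds}
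\begin{aligned}
&i\text{ guards }e_k\text{ at $x$ if }x^k\le p_k,&\quad&j\text{ guards }-e_k\text{ at $x$ if }x^k>p_k,\\
&i\text{ guards }-e_k\text{ at $x$ if }x^k\ge q_k,&&j\text{ guards }e_k\text{ at $x$ if }x^k<q_k.
\end{aligned}
\end{equation}
Fix the reports of all other players arbitrarily, and let $O(y)$ be the menu of $i$ when $b_j=y$. We claim that
\begin{equation}\label{eq:box}
O(y)=\{z\mid\min(y^k,q_k)\le z^k\le\max(y^k,p_k)\ \ \forall k\}.
\end{equation}
By Lemma~\ref{lem:menu}c, $z\in O(y)$ exactly when $\Phi_z$ contains the tuple with $(g_i,g_j)=(0,M_j(z-y))$ and $g_l=M_lz-\theta_l$ for the other players.

Let $z\in O(y)$. By (F2), $z\in O(y')$ for every $y'$ on the segment from $y$ to $z$. If $z^k>\max(y^k,p_k)$, choose such a $y'$ with $p_k<y'^k<z^k$. Player $j$ guards $-e_k$ at $y'$, so \eqref{eq:guard} gives $z^k\le y'^k$, a contradiction. The lower bound is proved in the same way.

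Conversely, let $z$ lie in the box. For each $k$ with $z^k\ne y^k$, player $i$ guards $m_{jk}(z^k-y^k)e_k$ at $z$. This follows from \eqref{eq:thresholds} if $m_{jk}>0$, and from Lemma~\ref{lem:alt}b if $m_{jk}<0$. By \eqref{eq:E}, each of these vectors is a possible value of $g_j$ in $\Phi_z$ when $g_i=0$, whatever the other $g_l$ are. So is $g_j=0$, since the pair can force $z$. By (F2), so is their sum $M_j(z-y)$. This proves \eqref{eq:box}.

Finally, $\phi(\theta)$ minimizes $f_i$ over the box \eqref{eq:box}. If $m_{ik}<0$, Lemma~\ref{lem:menu}b forces the $k$th side to be a point for every $y$, so $(p_k,q_k)=(-\infty,\infty)$. If $m_{jk}<0$, Lemma~\ref{lem:alt}b gives $(p_k,q_k)=(\infty,-\infty)$. In all cases $\phi^k$ is the point of the $k$th side nearest to $b_i^k$, which is \eqref{eq:median}.
\end{proof}

\section{Rigidity for Nonquadratic Games}
We return to $C^2$ costs and require that players control their own actions. With three or more players, generic Hessians at a single point then determine the form of the rule everywhere.

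\begin{theorem}[Rigidity]\label{thm:smooth}
Let $N\ge3$, and suppose that $(\nabla^2h_i(x))_i$ satisfies Assumption~\ref{a:generic} at some point $x$. For a rule $\phi$, the following are equivalent:
\begin{enumerate}
\item[a.] The rule $\phi$ is admissible and sovereign.
\item[b.] There are slopes $L_i$ whose graphs satisfy $\R^d=\bigoplus_iV_i$, and along which the costs separate:
\begin{equation}\label{eq:sep}
h_i(w_1+\dots+w_N)=r_i(w_i)+s_i(w_{-i})\qquad(w_l\in V_l),
\end{equation}
with $r_i$ strongly convex. Moreover, $\phi(\theta)$ is the unique point at which $\nabla f_i\perp V_i$ for all $i$.
\end{enumerate}
In this case $\phi(\theta)$ and the fixed slopes $L_i$ form a CCVE with affine conjectures for every $\theta$.
\end{theorem}

\begin{proof}
Assume b. The $V_i$-component of $\phi(\theta)$ minimizes $r_i(w)-\theta_i^\top w$ over $V_i$. It depends only on $\theta_i$ and takes every value in $V_i$. This gives a, as well as the conditions of Definition~\ref{def:ccve}.

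Assume a. Since Assumption~\ref{a:generic} is an open condition, it holds at some $x\in X_0$. By sovereignty, the menu $O_i(\nabla h_{-i}(x))$ contains a point other than $x$. By (F3), some tuple with $g_{-i}=0$ lies outside $\Phi_x$. So $T_x\phi$ depends on every player. By Proposition~\ref{prop:finite}, $T_x\phi=\psi_V$ for some $V$, and $\Phi_x$ equals $W=\prod_lV_l^\perp$.

Let $A=\{y\mid W\subset\Phi_y\}$, which contains $x$. Take $y\in A$, $g\in W$ and a player $i$. By (F3), the menu $O_i(\nabla h_{-i}(y)-g_{-i})$ lies in $y+V_i$. By sovereignty, $V_i$ projects onto $\R^{d_i}$. Since the dimensions sum to $d$, each $V_i$ is a graph, and the menu is all of $y+V_i$. Lemma~\ref{lem:menu}c now gives, for every $z\in y+V_i$,
\begin{equation}\label{eq:transport}
\Big(g_i,\ \big(g_l+\nabla h_l(z)-\nabla h_l(y)\big)_{l\ne i}\Big)\in\Phi_z.
\end{equation}
Apply this to $ng$, divide by $n$, and let $n\to\infty$. We obtain $g\in\Phi_z$. Hence $A+V_i\subset A$ for every $i$, and $A=\R^d$.

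Next, we show that $\Phi_z=W$ for every $z\in X_0$. Let $M$ be the Hessians at $z$. We have $T_z\phi(Mv-g)=v$ for all $v\in\R^d$ and $g\in W$. So the linear map $(v,g)\mapsto Mv-g$ is injective on $\R^d\times W$. This space has dimension $Nd$, so the map is onto. Given $g'\in\Phi_z$, write $-g'=Mv-g$. Then $v=T_z\phi(-g')=0$, and $g'=g\in W$.

Taking $g=0$ in \eqref{eq:transport} now gives $\nabla h_l(z)-\nabla h_l(y)\perp V_l$ whenever $z\in X_0$, $y\in z+V_i$ and $l\ne i$. By continuity this holds for all $z$. Thus the derivative of $h_l$ along $V_l$ depends only on the $V_l$-component, which is \eqref{eq:sep}. Each $r_l$ is strongly convex by Lemma~\ref{lem:menu}b, since a translate of $V_l$ is a menu. So for each $\theta$ there is a unique $z$ with $\nabla h(z)-\theta\in W$. Since $z\in A$, we have $\phi(\theta)=z$.
\end{proof}

For quadratic costs, \eqref{eq:sep} says exactly that the splitting is consistent.

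\begin{corollary}
In a quadratic game with $N\ge3$ that satisfies Assumption~\ref{a:generic}, the sovereign admissible rules are in bijection with the slopes $(L_i)_i$ of the CCVE with affine conjectures. Each rule plays the corresponding CCVE at every profile.
\end{corollary}

By Remark~\ref{rem:exist}, such rules exist for almost all positive definite Hessians. They can disappear under small nonquadratic perturbations. For example, adding $\varepsilon|x|^4$ to $h_1$, with $\varepsilon>0$, leaves the Hessians at $0$ unchanged. Condition \eqref{eq:sep} would then require $|x|^2v^\top w+2(v^\top x)(w^\top x)=0$ for all $x$ and all $v\in V_1$, $w\in V_2$. For nonzero $v$ and $w$, a nonzero $x\perp v$ gives $v^\top w=0$, and $x=v+w$ then gives a contradiction.

\section{Observations on Efficiency \& Stability}
In this section $M_i\succ0$, and we normalize the costs as $f_i=\frac12(x-b_i)^\top M_i(x-b_i)$. Given a social cost $f_s=\sum_it_if_i$ with all $t_i>0$, call a rule \emph{$\kappa$-efficient} if $f_s(\phi(\theta))\le\kappa\min_xf_s(x)$ for all $\theta$. Such a rule is onto, as is seen by taking all $b_i$ equal. If it is also continuous and strategy-proof, it is admissible by Lemma~\ref{lem:menu}.

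For two players, let $\lambda_1>\dots>\lambda_d$ be the eigenvalues of $M_2^{-1}M_1$. The \emph{stable splitting} gives player 1 the eigenvectors of $\lambda_1,\dots,\lambda_{d_1}$, and player 2 the rest. When its summands are graphs, it is the CCVE that \citet{calderone} show to be locally stable under repeated revision of conjectures.

\begin{corollary}\label{cor:stable}
Let $N=2$, let $M_1,M_2\succ0$, and let $M_2^{-1}M_1$ have simple spectrum. Let $f_s=f_1+tf_2$ with $\lambda_{d_1+1}<t<\lambda_{d_1}$. Then the rule of the stable splitting is the only continuous, strategy-proof, $2$-efficient rule. For $t=\sqrt{\lambda_{d_1}\lambda_{d_1+1}}$, it is $\kappa$-efficient with $\kappa=1+\sqrt{\lambda_{d_1+1}/\lambda_{d_1}}$.
\end{corollary}

\begin{proof}
The social cost separates in the common eigenbasis. Choosing $x^k=b_1^k$ costs $1+t/\lambda_k$ times the minimum of the $k$th term, and choosing $x^k=b_2^k$ costs $1+\lambda_k/t$ times that minimum. One factor is less than $2$ and the other is greater than $2$. The stable splitting always makes the better choice, which gives the stated bounds.

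By Theorem~\ref{thm:main} and Remark~\ref{rem:pair}, any competing rule has the form \eqref{eq:median}. Suppose its constants $(p_k,q_k)$ differ from those of the stable splitting. Then it makes the worse choice for some $b_1^k\ne b_2^k$. Taking all other coordinates of $b_1$ and $b_2$ equal gives a ratio greater than $2$.
\end{proof}

With identical Hessians and equal weights, the coordinatewise median is $2$-efficient for any odd number of players \citep{feldman}. An arbitrarily small generic difference in the Hessians removes every such guarantee.

\begin{corollary}
Let $M$ satisfy Assumption~\ref{a:generic}, with $(1-\varepsilon)I\preceq M_i\preceq I$ for all $i$ and $0<\varepsilon<1$. If a continuous strategy-proof rule is $\kappa$-efficient for $f_s=\sum_if_i$, then $\kappa\ge(1-\varepsilon)N$.
\end{corollary}

\begin{proof}
Each rule in Theorem~\ref{thm:main} has a profile where one player wants $x$, all others want $y\ne x$, and the outcome is $x$. For a splitting rule, take $x-y$ in a nonzero $V_i$. For a median rule, let $b_i$ and $b_j$ differ in one coordinate with no constant between them, and place the remaining players with the loser. The social cost at $x$ is at least $\frac12(1-\varepsilon)(N-1)|x-y|^2$. At the mean of the $b_i$ it is at most $\frac12\frac{N-1}{N}|x-y|^2$.
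\end{proof}

\section{Discussion \& Open Questions}
Consistent affine conjectures are usually adopted as a modeling choice. For three or more players with generic Hessians, we have shown that they are the only possible form of sovereign admissible play. The results concern deterministic rules with unrestricted types, and say nothing about equilibria that depend on a prior over types. Open questions include whether lotteries or discontinuous rules enlarge the list in Theorem~\ref{thm:main}, what the list is for nongeneric Hessians, and whether approximately strategy-proof rules must be close to exact ones. A positive answer to the last question would connect the classification to agents that learn their responses from data.

\end{document}
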